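\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}

\title{Implicit Bias and Neural Collapse in Sheaf-Based Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheaf-based training fits a ReLU network by letting its activations and
weights descend a local energy simultaneously. We study which classifier this
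flow selects under the cross-entropy loss, for networks of any depth without
bias terms. The loss is attached either to a stalk of logits, as proposed by
Bosca and Ghrist, or directly to the last of at least two hidden layers. Once
the energy falls below an inverse polynomial in the size of the state, the last
stalk converges in direction to an asymptotic KKT point of a maximum margin
problem. Unlike the margin selected by backpropagation, this one is normalized
by activations on the training set and involves no hidden weights. Its limit
belongs to a finite list that does not depend on the widths. We deduce that,
for any data without parallel inputs, sufficiently wide randomly initialized
networks drive the loss to zero with high probability, and their rescaled
logits converge exactly to the vertices of a regular simplex. When the loss is
attached to the last hidden layer, and that layer is wide but much narrower
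than the others, the features themselves undergo exact neural collapse. No
weight decay, normalization or separation of timescales is used.
\end{abstract}

\section{Introduction}\label{sec:intro}

Backpropagation moves only the weights of a network. The activations are
recomputed at each step and may change by any amount at no cost. In the
sheaf-based training of Bosca and Ghrist~\cite{BG}, the activations are
variables in their own right: they occupy the stalks of a cellular sheaf and
descend the same energy as the weights, at the same time, by local updates. We
show that this difference changes what is learned. Backpropagation seeks a
large margin relative to the size of the weights~\cite{Soudry,LL}. Sheaf-based
training seeks a large margin relative to the size of the last activations,
and in wide networks this leads to collapse.

The reason is a comparison of speeds. A gradient flow lowers its energy with
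as little motion as possible, and here the motion of the stalks counts.
Cross-entropy pushes the logits to infinity. The last stalk is a product of
the variables beneath it, so it outgrows all of them and eventually accounts
for almost all of the motion. We consider two placements of the loss. The
\emph{logit sheaf} is the configuration of~\cite{BG}, in which the logits have
a stalk. In the \emph{feature sheaf} that stalk is removed and the loss acts
on the last hidden layer through the classifier; here we require two or more
hidden layers.

We obtain three results. They concern full-batch training in continuous time
of ReLU networks without biases, and they hold for every ratio of the two
learning rates.
\begin{enumerate}
\item \emph{Implicit bias.}
Suppose that at some time the energy is below an inverse polynomial in the
size of the state (Definition~\ref{def:sep}). Then the last stalk converges in
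direction to an asymptotic Karush--Kuhn--Tucker (KKT) point of a margin
problem whose objective contains no hidden weights
(Theorem~\ref{thm:main}). For the logit sheaf, the problem is to minimize the
sum of the squared training logits subject to unit margins. Under a bound on
the product of the layer norms, the limit comes from an ordinary KKT point. If
the inputs are linearly independent, all training points end with the same
normalized margin, which can fail for backpropagation from the same weights.

\item \emph{Finitely many limits.}
Under the same hypothesis, the limiting normalized margin lies in a finite set
that depends on the data, the depth and the ratio of learning rates, but not
on the widths (Lemma~\ref{lem:width}). A solution that comes close enough to
the best possible margin must therefore attain it in the limit.

\item \emph{Exact collapse.}
If no two inputs are parallel and the network is sufficiently wide, then with
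high probability over the standard random initialization the hypothesis above
is eventually met, and the rescaled logits converge to the vertices of a
regular simplex. For the feature sheaf, with a wide last hidden layer and much
wider layers below it, the features of each class converge to a single vector,
and these vectors are orthogonal (Theorem~\ref{thm:collapse}). For classes of
equal size this is the neural collapse of Papyan, Han and Donoho~\cite{PHD}.
\end{enumerate}

Our question differs from the one usually asked of local learning rules.
Predictive coding is commonly studied in regimes where it reproduces the
gradient of backpropagation~\cite{WB,FQS}, or through the equilibrated energy
of linear networks~\cite{IASB}. In both cases the activations settle before
the weights move. The effect described here requires simultaneous updates, as
in~\cite{HG,BG} and in incremental predictive coding~\cite{iPC}.

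Neural collapse is usually derived in models that declare the features to be
free variables~\cite{MPP,FHLS,JLZDS,GKT}. Results for actual networks use
weight decay~\cite{JSWM} or normalization layers~\cite{KYMG}. The work of
Kunin et al.~\cite{KYMG} is the closest in spirit: it shows that when
parameters scale at different rates, only the fastest enter the implicit norm.
In our setting the fastest variables are activations, and free features arise
from the learning rule. Margins normalized by the spread of the outputs were
proposed in~\cite{SJ}, and uniform margins also occur under batch
normalization~\cite{CZLG}.

Several ideas in the proofs are borrowed. The monotone margin is modeled on
Lyu and Li~\cite{LL}, the use of tame geometry for convergence in direction on
Ji and Telgarsky~\cite{JT}, and the finiteness of critical values at infinity
on Kurdyka, Orro and Simon~\cite{KOS}. Certifying a margin by the growth of
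well-placed neurons goes back to Chizat and Bach~\cite{CB} and
Telgarsky~\cite{Tel}.

Section~\ref{sec:background} fixes the dynamics. Section~\ref{sec:margin}
proves the margin inequality, Section~\ref{sec:convergence} identifies the
limit, and Section~\ref{sec:collapse} treats wide networks.
Section~\ref{sec:discussion} lists limitations and open problems. Two proofs
are deferred to the appendix.

\section{Background}\label{sec:background}

We recall the loss, the training dynamics, and some semialgebraic geometry.
Matrix norms are Frobenius norms unless marked otherwise, and $\sigma_{\min}$
is the $M$th singular value of a matrix with $M$ columns.

\subsection{ReLU Networks and Cross-Entropy}

The inputs are the columns of $X=(x_1,\dots,x_M)\in\R^{n_0\times M}$, with
labels $y_i\in\{1,\dots,K\}$. We assume that $K\ge2$ and that each class $c$
has $M_c\ge1$ members. A network with $k$ hidden layers has weights
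$\theta=(W_1,\dots,W_{k+1})$, where $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$
and $n_{k+1}=K$. It computes
\[
  f_\theta(x)=W_{k+1}\,\relu\bigl(W_k\cdots\relu(W_1x)\bigr).
\]
First-layer biases are obtained by appending a constant coordinate to the
inputs. Remark~\ref{rem:bias} discusses the others.

A matrix of logits $P\in\R^{K\times M}$ has margins and loss
\[
  q_{ic}=P_{y_i i}-P_{ci}\quad(c\ne y_i),\qquad
  \cL(P)=\sum_i\log\Bigl(1+\sum_{c\ne y_i}e^{-q_{ic}}\Bigr).
\]
Unlabeled sums run over the pairs $(i,c)$ with $c\ne y_i$. Let
$p_{ic}\le e^{-q_{ic}}$ be the softmax probability of class $c$ for sample
$i$, and put $\Pi=\sum p_{ic}$. The matrix $G=-\nabla\cL(P)$ has columns
$G_i=\sum_{c\ne y_i}p_{ic}(\be_{y_i}-\be_c)$. Let $Y$ have columns
$Y_i=\be_{y_i}-\frac1K\one$, which are vertices of a regular simplex. Then
\begin{equation}\label{eq:loss}
  \cL e^{-\cL}\le\Pi\le\cL,\qquad \|G\|\le\sqrt2\,\Pi,\qquad
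  \langle G,Y\rangle=\Pi .
\end{equation}

\subsection{The Neural Sheaf and Its Joint Dynamics}

The neural sheaf of~\cite{BG} lives on a path with a vertex for each
pre-activation $Z_\ell$ and each activation $A_\ell$, both in
$\R^{n_\ell\times M}$. The input $A_0=X$ is pinned. We need only the
coboundary, whose components are the edge discrepancies
\[
  E_\ell=Z_\ell-W_\ell A_{\ell-1}\quad(1\le\ell\le m),\qquad
  F_\ell=A_\ell-\relu(Z_\ell)\quad(1\le\ell\le k).
\]

\begin{definition}
In the \emph{logit sheaf}, $m=k+1$ and the logits are the free stalk
$P=Z_{k+1}$. In the \emph{feature sheaf}, $m=k$, there is no stalk $Z_{k+1}$,
and $P=W_{k+1}A_k$. In both cases we assume $m\ge2$.
\end{definition}

A \emph{state} $u$ lists all free stalks and all weights. Write $\delta(u)$
for the list of discrepancies and $|\delta|$ for its Euclidean norm. The energy
is
\[
  \Psi(u)=\tfrac12|\delta(u)|^2+\cL(P).
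\]
We scale time so that the stalks have rate $1$ and the weights have rate
$\beta>0$. The \emph{joint dynamics} are
\begin{equation}\label{eq:flow}
  \dot W_\ell=\beta E_\ell A_{\ell-1}^T\ \ (\ell\le k+1),\qquad
  \dot Z_\ell=D_\ell\odot F_\ell-E_\ell,\quad
  \dot A_\ell=W_{\ell+1}^TE_{\ell+1}-F_\ell\ \ (\ell\le k).
\end{equation}
For the logit sheaf add $\dot Z_{k+1}=G-E_{k+1}$. For the feature sheaf read
$G$ in place of $E_{k+1}$. The slopes $D=(D_\ell)$ must be \emph{admissible}:
an entry is $1$ where $Z_\ell>0$, is $0$ where $Z_\ell<0$, and lies in $[0,1]$
where $Z_\ell=0$.

A \emph{solution} is a locally absolutely continuous curve that satisfies
these equations at almost every time for some admissible $D$. These are the
Filippov solutions, with sliding allowed. They exist locally from every state,
and a locally uniform limit of solutions with uniformly vanishing forcing
terms is again a solution~\cite[\S7]{Fil}. They need not be unique, and our
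results hold for all of them.

Give states the inner product with norm
\[
  |u|^2=\sum_\ell\|Z_\ell\|^2+\sum_{\ell\ge1}\|A_\ell\|^2
        +\beta^{-1}\sum_\ell\|W_\ell\|^2,
\]
and take gradients and adjoints with respect to it. Let $J_D$ be the
derivative of $\delta$ at $u$, computed with slopes $D$. The dynamics become
\begin{equation}\label{eq:grad}
  \dot u=\sum p_{ic}\nabla q_{ic}(u)-J_D^*\,\delta(u).
\end{equation}

\begin{lemma}[Energy identity]\label{lem:energy}
Along every solution, $\dot\delta=J_D\dot u$ and $\dot\Psi=-|\dot u|^2$ almost
everywhere. Solutions extend to all $t\ge0$.
\end{lemma}

\begin{proof}
An absolutely continuous function has derivative zero at almost every point of
its zero set. Hence $\frac{d}{dt}\relu(Z_\ell)=D_\ell\odot\dot Z_\ell$ almost
everywhere, for any admissible $D$. Both identities follow. The length
traveled by time $t$ is at most $\sqrt{t\Psi(0)}$, so there is no escape in
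finite time.
\end{proof}

\subsection{Semialgebraic Sets}\label{subsec:semi}

We use the following standard facts~\cite{BCR,vdD}. Projections and closures
of semialgebraic sets are semialgebraic, and a semialgebraic family of
nonempty sets has a semialgebraic selection. The boundary of a semialgebraic
set has empty interior, and $\dim(\overline S\setminus S)<\dim S$ for nonempty
$S$. A semialgebraic function $\phi$ of a small parameter $\eps>0$ either
vanishes near $0$ or has a convergent Puiseux expansion. In particular it is
smooth and of constant sign near $0$, and
\begin{equation}\label{eq:puiseux}
  |\partial_\eps\phi|=O(|\phi|/\eps),\qquad
  |\partial_\eps\phi|=o(1/\eps)\ \text{ if $\phi$ is bounded.}
\end{equation}

\section{The Margin of the Last Stalk}\label{sec:margin}

The energy is not a function of homogeneous margins alone, so the theory
of~\cite{LL} does not apply to it. Part of the state does scale homogeneously,
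and this part suffices.

\subsection{Head and Body}

Split the state as $u=(v,h)$. The \emph{body} $h$ consists of
$W_\ell,Z_\ell,A_\ell$ for $1\le\ell<m$. The \emph{head} $v=(W_m,v^\circ)$ is
the rest, and we call $v^\circ$ its \emph{top}. The logits depend only on the
top and are homogeneous in it of degree $d$:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $m$ & $v^\circ$ & $d$\\
\midrule
logit sheaf & $k+1$ & $Z_{k+1}$ & $1$\\
feature sheaf & $k$ & $(Z_k,A_k,W_{k+1})$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
We identify $v$ with $(v,0)$. The discrepancies that involve the head are
$E_m$ and, for the feature sheaf, $F_k$. Denote them by
$\delta_{\mathrm{head}}$. They are homogeneous of degree one in $v$, so
\begin{equation}\label{eq:euler}
  J_D\,v=\delta_{\mathrm{head}},\qquad
  \langle\dot v,v\rangle=d\sum p_{ic}q_{ic}-|\delta_{\mathrm{head}}|^2 .
\end{equation}

The problem that governs the limit is
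\begin{equation}\label{eq:program}
  \text{minimize }\ \tfrac12|v^\circ|^2\quad\text{subject to}\quad
  \delta(u)=0\ \text{ and }\ q_{ic}\ge1\ \text{ for all }(i,c).
\end{equation}
The constraint $\delta(u)=0$ says that the stalks are the forward pass. For the
logit sheaf, $|v^\circ|^2=\sum_i\|f_\theta(x_i)\|^2$. For the feature sheaf,
$|v^\circ|^2=\beta^{-1}\|W_{k+1}\|^2+\|Z_k\|^2+\|A_k\|^2$.

\subsection{The Margin Inequality}

In this subsection, constants $C$ depend only on $k,\beta,M,K$.

\begin{definition}\label{def:sep}
Put $N(u)=1+|v|+\max_{\ell\ge2}\|W_\ell\|_{\mathrm{op}}$. A state is
\emph{separated} if $\Psi N^{16k}\le\psi_*$, where
$\psi_*=\psi_*(k,\beta,M,K)>0$ is the small constant fixed in the proof of
Lemma~\ref{lem:margin}.
\end{definition}

This condition plays the role of the small-loss hypothesis of~\cite{LL,JT}.
Any network that classifies the data strictly correctly gives a separated
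state: multiply $W_{k+1}$ by a large constant and fill the stalks by the
forward pass. We measure progress by
\[
  \tau=\log(1/\Psi)-1,\qquad s=\tau^{1/d},\qquad
  \hat v=v/s,\qquad \hat h=h/s,\qquad r=|\hat v| .
\]
Thus $r^{-d}$ is a smoothed margin of the unit vector $v/|v|$. A prime denotes
$d/ds$. By Lemma~\ref{lem:energy}, wherever $g=|\dot u|$ is nonzero,
\begin{equation}\label{eq:kappa}
  u'=\kappa\dot u,\qquad
  \kappa=\frac{dt}{ds}=\frac{d\,s^{d-1}\Psi}{g^2}
        =\frac{|u'|^2}{d\,s^{d-1}\Psi}.
\end{equation}

\begin{lemma}[Margin inequality]\label{lem:margin}
Suppose $u(t_0)$ is separated. On $[t_0,\infty)$ the function $s\ge1$ is
locally bi-Lipschitz and increases to infinity, and $N=O(s)$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $q_{ic}\ge\tau$ for all $(i,c)$, and
  $\sum p_{ic}(q_{ic}-\tau)\le MK\Psi$;
\item $|u'|\le r$ and $s\,(r^2)'\le-|u'-\hat v|^2$ almost everywhere, and $r$
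  decreases to a limit $r_\infty>0$;
\item $\int_{t_0}^\infty(\Psi-2\Pi)_+\,dt<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Psi\le\psi_*$ from $t_0$ on, so we may assume $\tau\ge s\ge1$. From
$\log(1+e^{-q_{ic}})\le\Psi$ we get $q_{ic}\ge\tau+1-\Psi$. Since
$p_{ic}\le e^{-q_{ic}}$ and $xe^{-x}\le1/e$, this proves (i). It also gives
$1\le q_{ic}(\hat v)\le Cr^d$, so $r\ge1/C$.

Solving the dynamics for the discrepancies, from the output downward, gives
$|\delta|\le CN^k(g+\|G\|)$. Call a time \emph{slow} if $g\le\Psi^{3/4}$ and
\emph{fast} otherwise. At slow times $|\delta|^2\le C_0N^{2k}\Psi^{3/2}$ for a
constant $C_0$, by~\eqref{eq:loss}. Let $I$ be the maximal interval starting
at $t_0$ on which $C_0N^{2k}\Psi^{1/4}\le1$.

At a slow time in $I$ we have $|\delta|^2\le\Psi^{5/4}$, so
$\Pi\ge\Psi(1-2\Psi^{1/4})$. If $\psi_*$ is small, then
$\sum p_{ic}q_{ic}\ge\Psi(\tau+\frac12)$, and~\eqref{eq:euler} gives
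$\langle\dot v,v\rangle\ge d\,\tau\Psi$. Hence $g$ is locally bounded away from
zero on $I$, which justifies the change of time. Multiplying by $\kappa/s$ and
using~\eqref{eq:kappa}, we obtain
\[
  |u'|^2\le\langle v',\hat v\rangle .
\]
It follows that $|u'|\le r$ and
\[
  |u'-\hat v|^2\le r^2-\langle v',\hat v\rangle=-\tfrac12 s\,(r^2)'.
\]
At a fast time, $|u'|=\kappa g\le2\tau\Psi^{1/4}\le r/5$ if $\psi_*$ is small.
Then $|u'-\hat v|^2\le\frac{36}{25}r^2$, while $-s(r^2)'\ge\frac85r^2$. So the
inequalities in (ii) hold almost everywhere on $I$.

Since $|u'|\le r(t_0)\le N(t_0)$, we have $N\le CN(t_0)s$ on $I$. Therefore
\[
  C_0N^{2k}\Psi^{1/4}
  \le C\bigl(N(t_0)^{16k}\Psi\bigr)^{1/8}\,\tau^{2k}\Psi^{1/8}
  \le C\psi_*^{1/8}\le\tfrac12
\]
for small $\psi_*$, and so $I=[t_0,\infty)$. By~\eqref{eq:kappa}, $dt/ds$ is
bounded on bounded ranges of $s$, so $s\to\infty$. Finally, $\Psi\le2\Pi$ at
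slow times, and $\Psi\le g^2\Psi^{-1/2}=-2\frac{d}{dt}\sqrt\Psi$ at fast
times. This proves (iii).
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

Lemma~\ref{lem:margin} says that the margin improves unless the velocity is
close to a pure dilation of the head. We first study the states at which it is
close, and then deduce convergence.

\subsection{Critical Values at Infinity}

In this subsection $s>0$ is a free parameter, and $\hat v,\hat h,r$ are defined
from it as before.

\begin{definition}\label{def:crit}
A pair $(s,u)$ is \emph{$\eps$-critical} if there are admissible slopes $D$,
multipliers $\mu_{ic}\ge0$, and a list $\Lambda=(\mathsf E_\ell,\mathsf F_\ell)$
of the same shape as $\delta$, such that
\begin{gather}
  q_{ic}(\hat v)\ge1,\qquad \sum\mu_{ic}\bigl(q_{ic}(\hat v)-1\bigr)\le\eps^2,
  \qquad |\Lambda|\,|\delta(u)|\le\eps^2s,\qquad |\hat h|\le\eps,
  \label{eq:slack}\\
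  \Bigl|\hat v-\sum\mu_{ic}\nabla q_{ic}(\hat v)+J_D^*\Lambda\Bigr|\le\eps .
  \label{eq:kkt}
\end{gather}
An \emph{asymptotic KKT point} of~\eqref{eq:program} is a limit of $\hat v$
along $\eps$-critical pairs with $\eps\to0$, $s\to\infty$ and $\delta(u)\to0$.
\end{definition}

These are the Lagrange conditions for minimizing $\frac12|v|^2$, up to an
error $\eps$. The weight $W_m$ drops out of them. Indeed, let $\zeta$ have
components $W_m,-A_{m-1},-Z_{m-1},-W_{m-1}$ in those four places and zero
elsewhere. It does not change the logits, and $J_D\zeta=-(E_{m-1},F_{m-1})$.
Pairing~\eqref{eq:kkt} with $\zeta/s$ shows that $x=|W_m|/s$ satisfies
$x^2\le\eps(x+\eps)+\eps^2$. Thus every $\eps$-critical pair has
\begin{equation}\label{eq:Wm}
  |W_m|\le2\eps s .
\end{equation}

For widths $\mathbf n=(n_1,\dots,n_k)$, let $\mathcal T\subset(0,\infty)\times\R$
be the set of points $(\eps,r^2)$ that come from $\eps$-critical pairs. Let
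$\cV(\mathbf n)=\{a:(0,a)\in\overline{\mathcal T}\}$. The exponential function
does not occur in Definition~\ref{def:crit}, so both sets are semialgebraic.

\begin{lemma}[Finitely many critical values]\label{lem:sard}
The set $\cV(\mathbf n)$ is finite. For every $R$ there are $C$ and
$p\in(1,2]$ such that, for small $\eps$, every $\eps$-critical pair with
$r\le R$ satisfies $\operatorname{dist}(r^2,\cV(\mathbf n))\le C\eps^p$.
\end{lemma}

\begin{proof}
Consider an $\eps$-critical pair, with its slopes and multipliers, that depends
semialgebraically on $\eps$ and has $r$ bounded. We claim that
\begin{equation}\label{eq:curve}
  r^2(\eps)=r^2(0^+)+o(\eps).
\end{equation}
Pair~\eqref{eq:kkt} with
\[
  \zeta=\Bigl(\partial_\eps\hat v,\ \frac{\partial_\eps h}{s}\Bigr)
       =\frac{\partial_\eps u}{s}-\frac{\partial_\eps s}{s^2}\,v .
\]
By~\eqref{eq:puiseux} and $|\hat h|\le\eps$, we have $|\zeta|=o(1/\eps)$, so
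the pairing is $o(1)$. Its first term is $\frac12\partial_\eps r^2$. Its second
is $-\sum\mu_{ic}\partial_\eps(q_{ic}(\hat v)-1)$, which is $O(\eps)$
by~\eqref{eq:puiseux} and~\eqref{eq:slack}. For small $\eps$, each entry of
each $Z_\ell$ is either never zero or identically zero. The chain rule
therefore holds, and~\eqref{eq:euler} gives
\[
  J_D\zeta=\frac{\partial_\eps\delta}{s}
           -\frac{\partial_\eps s}{s^2}\,\delta_{\mathrm{head}}
          =O\Bigl(\frac{|\delta|}{\eps s}\Bigr).
\]
So the third term is $O(\eps)$ as well. Hence $\partial_\eps r^2=o(1)$, which
proves~\eqref{eq:curve}.

Suppose $\cV(\mathbf n)$ is infinite. The boundary of $\mathcal T$ in the open
half-plane has dimension at most one, so its closure meets the axis $\eps=0$ in
a finite set. Choose $a\in\cV(\mathbf n)$ outside that set. A small half-disc
centered at $(0,a)$ meets $\mathcal T$ and misses its boundary, so it lies in
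$\mathcal T$. The segment $r^2=a+\eps$ then lifts to a semialgebraic family of
$\eps$-critical pairs, contradicting~\eqref{eq:curve}.

For the last claim, let $\phi(\eps)$ be the supremum of
$\operatorname{dist}(r^2,\cV(\mathbf n))$ over $\eps$-critical pairs with
$r\le R$, or zero if there are none. This function is semialgebraic and tends
to zero. If it is positive near $0$, select a semialgebraic family at distance
at least $\phi/2$. Its limit $r^2(0^+)$ belongs to $\cV(\mathbf n)$, so
$\phi=o(\eps)$ by~\eqref{eq:curve}. The leading Puiseux exponent of $\phi$
therefore exceeds one.
\end{proof}

\begin{lemma}[Independence of width]\label{lem:width}
Let $n_*=(6M+K)^2$ and $\cV=\cV(n_*,\dots,n_*)$. Then
$\cV(\mathbf n)\subset\cV$ for all widths $\mathbf n$.
\end{lemma}

\begin{proof}
Take an $\eps$-critical pair. For each hidden layer form the matrix
\[
  Q_\ell=\bigl(Z_\ell,\ \relu(Z_\ell),\ A_\ell,\ \mathsf E_\ell,\
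          \mathsf F_\ell,\ D_\ell\odot\mathsf F_\ell\bigr),
\]
and append the columns of $W_{k+1}^T$ when $\ell=k$. It has one row per neuron
and at most $6M+K$ columns. The matrix $Q_\ell^TQ_\ell$ is a sum of rank-one
matrices, one for each row. By Carath\'eodory's theorem for cones, it is a
positive combination of at most $n_*$ of them. Keep those rows, multiply each
by the square root of its coefficient, and pad with zero rows. This gives a
matrix $\widetilde Q_\ell$ with $n_*$ rows and the same Gram matrix.

Positive scaling of a row commutes with $\relu$ and keeps its slopes
admissible. So $\widetilde Q_\ell$ has the same form as $Q_\ell$, and it
defines new stalks, slopes and multipliers. Since the Gram matrices agree,
there is a partial isometry $U_\ell$ with $\widetilde Q_\ell=U_\ell Q_\ell$ and
$U_\ell^TU_\ell Q_\ell=Q_\ell$. Put
$\widetilde W_\ell=U_\ell W_\ell U_{\ell-1}^T$, where $U_0$ and $U_{k+1}$ are
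identities. Then, for every edge on which they are defined,
\[
  \widetilde W_\ell\widetilde A_{\ell-1}=U_\ell W_\ell A_{\ell-1},\qquad
  \widetilde W_\ell^T\widetilde{\mathsf E}_\ell=U_{\ell-1}W_\ell^T\mathsf E_\ell,
  \qquad
  \widetilde{\mathsf E}_\ell\widetilde A_{\ell-1}^T
     =U_\ell\mathsf E_\ell A_{\ell-1}^TU_{\ell-1}^T .
\]
The logits and $|v^\circ|$ are unchanged. Each component of $\delta$, of
$\Lambda$, of $h$ and of the vector in~\eqref{eq:kkt} is multiplied by
contractions. The new pair is therefore $\eps$-critical with the same $s$ and
$\mu$. By~\eqref{eq:Wm}, its value of $r^2$ differs from the old one by at most
$4\eps^2$.
\end{proof}

\subsection{Convergence in Direction}

\begin{theorem}[Implicit bias]\label{thm:main}
Let $u(t)$ be a solution of the joint dynamics, on either sheaf, that is
separated at some time. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $s\sim(\log t)^{1/d}$, the stalks differ from the forward pass by
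  $o(1)$, and $\cL(f_\theta(X))\to0$;
\item $v/s$ converges to a limit $v^*$, while $h/s\to0$ and $W_m/s\to0$;
\item $v^*$ is an asymptotic KKT point of~\eqref{eq:program}, and $|v^*|^2$
  belongs to the finite set $\cV$, which does not depend on the widths.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu_{ic}=\kappa s^{d-1}p_{ic}$ and $\Lambda=\kappa\delta$.
By~\eqref{eq:grad}, the vector in~\eqref{eq:kkt} equals $\hat v-u'$.
By~\eqref{eq:kappa} and Lemma~\ref{lem:margin}, $\kappa s^{d-1}\le r^2/\Psi$.
Hence
\begin{equation}\label{eq:mult}
  \sum\mu_{ic}\le r^2,\qquad
  \sum\mu_{ic}\bigl(q_{ic}(\hat v)-1\bigr)\le\frac{MKr^2}{\tau},\qquad
  \frac{|\Lambda||\delta|}{s}\le\frac{2r^2}{\tau}.
\end{equation}
Let $B=MKr(t_0)^2$, where $t_0$ is a time of separation, and define
\[
  \eps^2=|u'-\hat v|^2+|\hat h|^2+\frac Bs,\qquad
  V=r^2+\frac{|\hat h|^2}2+\frac B{2s}.
\]
The pair $(s,u)$ is $\eps$-critical at almost every later time. We have
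$s\hat h'=h'-\hat h$ and $|h'|\le|u'-\hat v|$, so Lemma~\ref{lem:margin}(ii)
gives
\[
  sV'\le-\tfrac12\eps^2 .
\]
Thus $\int\eps^2\,ds/s<\infty$, and $\eps\to0$ along some times
$t_j\to\infty$ at which the pair is $\eps$-critical. It follows that
$r_\infty^2\in\cV(\mathbf n)\subset\cV$ and that $V$ decreases to
$r_\infty^2$. In particular $\hat h\to0$.

For large $s$, the point of $\cV(\mathbf n)$ nearest to $r^2$ is $r_\infty^2$.
Lemma~\ref{lem:sard} then gives $0<V-r_\infty^2\le C\eps^p$ when $\eps$ is
small. After enlarging $C$ this also holds when $\eps$ is not small. Therefore
\[
  -s\,\frac{d}{ds}\bigl(V-r_\infty^2\bigr)^{1-1/p}
  \ \ge\ \frac{\eps}{C}\ \ge\ \frac{|v'-\hat v|}{C}\ =\ \frac{s\,|\hat v'|}{C}.
\]
So the curve $\hat v$ has finite length and converges. Its limit has no $W_m$
component, by~\eqref{eq:Wm} at the times $t_j$. Since $|\delta|^2\le2\Psi\to0$,
this proves (ii) and (iii).

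The stalks and logits differ from the forward pass by $O(N^k\sqrt\Psi)$, which
decays faster than any power of $s$. All margins of $f_\theta$ therefore tend
to infinity. It remains to compare $\tau$ with $\log t$. We have
$dt/ds=|u'|^2e^{\tau+1}/(d\,s^{d-1})$ and $|u'|\le r$, so
$\log t\le\tau+O(\log\tau)$. For fixed $\lambda\in(0,1)$, the integral of
$|u'|$ over $[\lambda s,s]$ is at least the increase of $|v|$, which is
$(1-\lambda+o(1))r_\infty s$. By Cauchy--Schwarz, the integral of $|u'|^2$
there is at least a constant times $s$. Hence
$\log t\ge\lambda^d\tau-O(1)$, and we let $\lambda\to1$.
\end{proof}

\subsection{Identifying the Limit}

Call $\theta$ a \emph{KKT point} of~\eqref{eq:program} if its forward pass is
feasible and the gradient of the objective in $\theta$ is a nonnegative
combination of the gradients of the tight margins. All gradients are computed
by the chain rule with one admissible choice of slopes. An asymptotic KKT point
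might be approached only through growing cancellation between layers. The next
result, proved in Appendix~\ref{ap:kkt}, covers the case in which this does not
happen.

\begin{proposition}[Ordinary KKT points]\label{prop:kkt}
In Theorem~\ref{thm:main}, suppose also that $\|W_1\|\cdots\|W_m\|=O(s)$. Then
the top of $v^*$ is the top of the forward pass of a KKT point
of~\eqref{eq:program}.
\end{proposition}

The asymptotic conditions have consequences without any such bound.

\begin{corollary}[Equal margins]\label{cor:equal}
In Theorem~\ref{thm:main}, suppose that the inputs are linearly independent.
Then the network satisfies $\min_{c\ne y_i}q_{ic}\sim\log t$ for every sample
$i$.
\end{corollary}

\begin{proof}
Choose $x_i^\dagger$ with $x_i^{\dagger T}X=\be_i^T$. Let $\zeta$ retain the
$i$th column of every free stalk, have $W_1$ component $W_1x_ix_i^{\dagger T}$,
and be zero elsewhere. Then $|\zeta|=O(s)$, and $J_D\zeta$ consists of the
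$i$th columns of $\delta$. Pair~\eqref{eq:kkt} with $\zeta/s$ at the times
$t_j$. By~\eqref{eq:mult} we may assume $\mu\to\mu^*$. In the limit, the
squared norm of the $i$th columns of the stalks of $v^*$ equals
$\sum_{c\ne y_i}\mu^*_{ic}q_{ic}(v^*)$. That norm is positive because
$q_{ic}(v^*)\ge1$. So some $\mu^*_{ic}$ is positive, and the corresponding
margin of $v^*$ equals $1$ by~\eqref{eq:slack}.
\end{proof}

\begin{remark}[Comparison with backpropagation]\label{rem:bp}
Take a separated forward-pass state for data with $n_0\ge M$, in which
$x_2=2x_1$, $y_2=y_1$, and the inputs other than $x_2$ are independent. Move
$x_2$ by a small distance $\gamma$ so that all inputs become independent. The
new forward-pass state is still separated, so the ratio of the margins at
$x_2$ and $x_1$ tends to $1$. Now run gradient flow on $\cL(f_\theta(X))$ from
the same weights. Lyu and Li~\cite[Theorem~4.1, Appendix~G]{LL} show that
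$\bar\gamma=-\log(e^{\cL}-1)/\|\theta\|^{k+1}$ is nondecreasing once
$\cL<\log2$. All margins thus stay above $\bar\gamma(0)\|\theta\|^{k+1}$. As
functions of the input they are positively homogeneous and
$\sqrt2\|\theta\|^{k+1}$-Lipschitz. The same ratio therefore stays above
$2-\sqrt2\gamma/\bar\gamma(0)$, which is close to $2$. Such examples exist for
every $\beta>0$.
\end{remark}

\section{Neural Collapse in Wide Networks}\label{sec:collapse}

We now prove separation from a random start and find the limit exactly. We use
\emph{He initialization}, in which the entries of $W_\ell$ are independent
$\mathcal N(0,2/n_{\ell-1})$ variables. The stalks start at the forward pass,
as~\cite{BG} recommends for classification. The layers of the body have a
common width $n_1=\dots=n_{m-1}=n$. For the feature sheaf write $\nu=n_k$.

\begin{theorem}[Exact collapse]\label{thm:collapse}
Fix the depth, $\beta>0$, $\eta>0$, and data in which every two inputs are
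linearly independent. For the feature sheaf, fix also a sufficiently large
$\nu$. For all sufficiently large $n$, with probability at least $1-\eta$ over
this initialization, every solution becomes separated and
\[
  \frac{f_{\theta(t)}(x_i)}{\log t}\ \longrightarrow\ \be_{y_i}-\tfrac1K\one
  \qquad\text{for all } i .
\]
For the feature sheaf there are, in addition, nonnegative vectors
$\bm_1,\dots,\bm_K\in\R^\nu$ with disjoint supports and
$\|\bm_c\|^4=(K-1)/(2\beta KM_c)$, such that the last hidden activations
$a_k(x_i)$ of the network and its classifier satisfy
\begin{equation}\label{eq:nc}
  \frac{a_k(x_i)}{\sqrt{\log t}}\to\bm_{y_i},\qquad
  \frac{W_{k+1}}{\sqrt{\log t}}\to
  \sum_{c=1}^K\bigl(\be_c-\tfrac1K\one\bigr)\frac{\bm_c^T}{\|\bm_c\|^2}.
\end{equation}
\end{theorem}

Distinct inputs satisfy the hypothesis once a constant coordinate is appended.
When the classes have equal size, the centered vectors $\bm_c-\overline\bm$
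form a regular simplex and are proportional to the rows of the limiting
classifier, which is the geometry of~\cite{PHD}. The theorem does not describe
a linearized regime: $\|Z_m\|$ has order $s$ while $\|W_m\|=o(s)$, so the body
moves arbitrarily far from its initial value.

The proof has three steps. We find the best possible top. We show that a top
detached from the body comes close to it. Finally, we show that a wide body
leaves the top almost detached for any fixed length of time.
Theorem~\ref{thm:main} controls all later times.

\subsection{The Optimal Top}

Set
\[
  r_0^2=\|Y\|^2\ \ \text{(logit sheaf)},\qquad
  r_0^2=\sqrt{\frac{8(K-1)}{\beta K}}\ \sum_{c=1}^K\sqrt{M_c}\ \ \text{(feature sheaf)}.
\]
Orthogonal class vectors are known to be optimal in regularized models with
nonnegative free features~\cite{DTNH}. We need the following version for
margins.

\begin{lemma}[Optimal tops]\label{lem:opt}
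Let $v^\circ$ be a top with all margins at least $1$, and with
$A_k=\relu(Z_k)$ in the case of the feature sheaf. Then $|v^\circ|\ge r_0$.
Equality forces $P=Y$ and, for the feature sheaf, forces $A_k$ and $W_{k+1}$
to have the form of the limits in~\eqref{eq:nc}.
\end{lemma}

\begin{proof}
For the logit sheaf, $\langle P,Y\rangle=\frac1K\sum q_{ic}\ge\|Y\|^2$, and the
claim follows.

For the feature sheaf, let $w\in\R^K$ be nonzero with zero sum. Its negative
part has at most $K-1$ nonzero entries and has $\ell^1$ norm
$\|w_+\|_1\ge\|w_+\|$. Hence $\|w_+\|^2\le\frac{K-1}K\|w\|^2$, with equality
only for positive multiples of some $\be_c-\frac1K\one$. Let $a_j\ge0$ be the
rows of $A_k$ and $w_j$ the columns of $W_{k+1}$, and let $w_j^\circ$ be $w_j$
minus its mean. Then
\begin{align*}
  \sum_{c=1}^K\sqrt{M_c}
  &\le\sum\frac{q_{ic}}{(K-1)\sqrt{M_{y_i}}}
   =\frac K{K-1}\sum_{j,i}\frac{a_{ji}\,w^\circ_{j,y_i}}{\sqrt{M_{y_i}}}
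   \le\frac K{K-1}\sum_j\|a_j\|\,\|(w_j^\circ)_+\|\\
  &\le\sqrt{\frac K{K-1}}\sum_j\|a_j\|\,\|w_j\|
   \le\sqrt{\frac{\beta K}{8(K-1)}}
      \Bigl(\beta^{-1}\|W_{k+1}\|^2+2\|A_k\|^2\Bigr).
\end{align*}
Since $\|Z_k\|\ge\|A_k\|$, this gives $|v^\circ|\ge r_0$.

If equality holds, all margins equal $1$ and $\|w_j\|^2=2\beta\|a_j\|^2$. Each
nonzero neuron $j$ has a class $c$ such that $a_j$ equals a constant $m_j>0$
on that class and vanishes elsewhere, and
$w_j=m_j\sqrt{2\beta KM_c/(K-1)}\,(\be_c-\frac1K\one)$. Collect the numbers
$m_j$ of class $c$ into $\bm_c$. The unit margins give the stated value of
$\|\bm_c\|$, and the rest follows.
\end{proof}

By Lemma~\ref{lem:sard}, we can fix $r_1>r_0$ such that
\begin{equation}\label{eq:gap}
  \cV\cap(r_0^2,r_1^2)=\emptyset .
\end{equation}
This choice is made before the widths are chosen.

\subsection{The Free Flow}

Delete the body, the weight $W_m$, and every discrepancy in which they occur.
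We call the gradient flow of the remaining energy, in the top alone, the
\emph{free flow}. For the logit sheaf it is $\dot P=G$. For the feature sheaf,
dropping the layer indices, it is
\begin{equation}\label{eq:free}
  \dot W=\beta GA^T,\qquad \dot A=W^TG-F,\qquad \dot Z=D\odot F .
\end{equation}
Lemmas~\ref{lem:energy} and~\ref{lem:margin} hold for the free flow, with the
same proofs and $u=v=v^\circ$.

A neuron of the feature sheaf is a \emph{witness} for class $c$ if its
pre-activations are at least $1$ on class $c$ and at most $-1$ on all other
samples, and its column $w$ of $W$ satisfies $-w^\circ_{c'}\ge\nu^{-1/2}$ for
all $c'\ne c$. For $B>0$ let $\mathcal I_B$ be the following compact set of
tops. For the logit sheaf it is $\{\|P\|\le B\}$. For the feature sheaf it
consists of the tops that have a witness for every class and satisfy
\[
  A=\relu(Z),\quad \sigma_{\min}(A)\ge\sqrt\nu/B,\quad \|Z\|\le B\sqrt\nu,\quad
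  \|W\|\le B,\quad \cL(WA)\le B .
\]

\begin{proposition}[Margin of the free flow]\label{prop:free}
Fix $B$, and for the feature sheaf let $\nu$ be sufficiently large. Every
solution of the free flow that starts in $\mathcal I_B$ becomes separated and
has $r_\infty<r_1$.
\end{proposition}

The proof is in Appendix~\ref{ap:free}. A top with a poor margin can only grow
slowly. For the feature sheaf, a weighted geometric mean of the witnesses grows
at nearly the optimal rate whatever the other neurons do.

\subsection{From the Free Flow to the Network}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
\emph{Initialization.}
By the law of large numbers, applied layer by layer, $A_\ell^TA_\ell/n$
converges in probability to a deterministic matrix $\Sigma_\ell$ for
$1\le\ell<m$. The functions $w\mapsto\relu(w^Tx_i)$ fail to be smooth on
distinct hyperplanes. They are therefore linearly independent, and $\Sigma_1$
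is positive definite. The $\relu$ of a nondegenerate Gaussian vector has a
positive definite second moment, so every $\Sigma_\ell$ is positive definite.
Given the body, the rows of $Z_m$ are independent centered Gaussian vectors
whose covariance tends to $2\Sigma_{m-1}$. So the law of the initial top
converges in total variation as $n\to\infty$.

Under the limiting law, $\mathcal I_B$ has probability at least $1-\eta/2$ for
a suitable $B$ and all large $\nu$. For the logit sheaf this is immediate. For
the feature sheaf the neurons are independent, and each is a witness for a
given class with a fixed positive probability. The bounds on $A$, $Z$ and $W$
follow from the law of large numbers, and the bound on the loss from
$\mathbb E\|WA\|^2=O(1)$. Fix such a $B$, and a $\nu$ to which
Proposition~\ref{prop:free} applies.

An $a\times b$ standard Gaussian matrix has operator norm at most
$\sqrt a+\sqrt b+x$ with probability tending to one as $x\to\infty$, uniformly
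in $a$ and $b$~\cite[\S7.3]{Ver}. So there is $\varsigma>0$ such that, for
large $n$, with probability at least $1-\eta$,
\begin{equation}\label{eq:event}
  v^\circ\in\mathcal I_B,\qquad \sigma_{\min}(A_{m-1})\ge2\varsigma\sqrt n,\qquad
  \|W_\ell\|_{\mathrm{op}}\le3\quad(2\le\ell\le m).
\end{equation}

\emph{Decoupling.}
Consider a solution that starts in~\eqref{eq:event}. Let $\bar h=(h,W_m)$, and
let $H$ be the part of $\Psi$ that is deleted in the free flow. Then $H(0)=0$
and
\[
  \dot H=-|\dot{\bar h}|^2+\langle E_m,\dot Z_m\rangle .
\]
As long as $\sigma_{\min}(A_{m-1})\ge\varsigma\sqrt n$, the equation for $W_m$
gives $|\dot{\bar h}|^2\ge\beta\varsigma^2n\|E_m\|^2$. Hence
$\dot H\le-\frac12|\dot{\bar h}|^2+\|\dot Z_m\|^2/(2\beta\varsigma^2n)$, and by
Lemma~\ref{lem:energy},
\[
  H(t)+\frac12\int_0^t|\dot{\bar h}|^2\,dt\le\frac{\Psi(0)}{2\beta\varsigma^2n}.
\]
Here $\Psi(0)$ is bounded independently of $n$. So $\bar h$ moves by
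$O(\sqrt{T/n})$ up to time $T$. For fixed $T$ and large $n$, the singular value
bound therefore persists on $[0,T]$, and $H=O(1/n)$ there. The top solves the
free flow with the forcing term $-E_m=O(n^{-1/2})$.

\emph{Entering the gap.}
We claim that for large $n$, every solution starting in~\eqref{eq:event}
reaches a separated state with $r<r_1$. Otherwise take a sequence of solutions
that do not, with $n\to\infty$. Their tops are equicontinuous by
Lemma~\ref{lem:energy}. A subsequence converges locally uniformly to a solution
of the free flow that starts in $\mathcal I_B$. By
Proposition~\ref{prop:free} and Lemma~\ref{lem:margin}, this limit has
$s\to\infty$ and $|v^\circ|/s\to r_\infty<r_1$.

At any fixed time $T$, the energies along the subsequence converge to the
energy of the free flow. For large $n$ we also have $|v|\le|v^\circ|+C$ and
$N\le C(1+|v^\circ|)$, with $C$ independent of $T$ and $n$. Taking first $T$
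and then $n$ large, we get $\Psi N^{16k}\le\psi_*$ and $r<r_1$ at time $T$.
This contradiction proves the claim.

\emph{Conclusion.}
Theorem~\ref{thm:main} now applies. Since $r$ decreases, $|v^*|<r_1$.
Lemma~\ref{lem:opt} gives $|v^*|\ge r_0$. As $|v^*|^2\in\cV$, the
gap~\eqref{eq:gap} forces $|v^*|=r_0$. The equality case of
Lemma~\ref{lem:opt} describes $v^*$, and Theorem~\ref{thm:main}(i) transfers
the description from the stalks to the network.
\end{proof}

\begin{remark}[Biases]\label{rem:bias}
Suppose that the edges $\ell\le m$ carry trained biases $b_\ell$. Put $b_m$ in
the head and the others in the body. The vector $\zeta$ used
for~\eqref{eq:Wm} gains the component $-b_{m-1}$, each $Q_\ell$ gains the
column $b_\ell$, and $\bar h$ gains $b_m$. With these changes and a larger
$n_*$, the same proof gives Theorem~\ref{thm:main}, with
$\|b_m\|^2/(2\beta)$ added to the objective. Theorem~\ref{thm:collapse} holds
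as stated if the biases start at zero.
\end{remark}

\section{Discussion}\label{sec:discussion}

Making the activations dynamical changes the norm in which a margin is
measured. After separation, the norm is that of the top of the sheaf, for every
ratio of learning rates. In wide networks the flow attains the best margin that
any top could have, and collapse is the shape of that optimum.

The results have the following limits.
\begin{enumerate}
\item \emph{Separation.}
For general widths, separation is a hypothesis. We prove nothing about
solutions that never meet it.

\item \emph{Which stalk collapses.}
For the configuration of~\cite{BG} we prove collapse of the logits only.
Collapse of the features is proved for the feature sheaf.

\item \emph{Rates and discretization.}
The width thresholds come from compactness and are not explicit. As in other
results on margins, the relevant scale is a power of $\log t$. We do not treat
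finite step sizes, minibatches, or stalks that are reset during training.
\end{enumerate}

Two problems remain open.
\begin{enumerate}
\item \emph{Lower layers.}
The body is negligible at the scale of the head, but it still moves. Does each
layer minimize its own activations subject to the layers above it, so that
collapse spreads downward?

\item \emph{Generalization.}
Problem~\eqref{eq:program} sees the network only through its top on the
training set. Remark~\ref{rem:bp} shows that equal margins can force a large
Lipschitz constant relative to the margin. Which data distributions favor this
bias over that of backpropagation?
\end{enumerate}

\appendix
\section{Proofs}

\subsection{Ordinary KKT points (Proposition~\ref{prop:kkt})}\label{ap:kkt}

\begin{proof}
Work along the times $t_j$ from the proof of Theorem~\ref{thm:main}. Put
$\pi_0=1$ and $\pi_\ell=\|W_1\|\cdots\|W_\ell\|$. The margins of $v^*$ are
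positive, so $\|Z_m\|\ge s/C$. For $0\le\ell<m$ we also have
\[
  \|Z_m\|\le\|W_m\|\cdots\|W_{\ell+1}\|\,\|A_\ell\|+o(1).
\]
The case $\ell=0$ and the hypothesis show that $\pi_m$ has order $s$. The other
cases then give $\pi_\ell=O(\|A_\ell\|)=O(s)$. Every weight is $O(s)$, so each
$\pi_\ell$ is also bounded below by a power of $s$.

Normalize the state as follows. For $\ell<m$, divide $W_\ell$ by $\|W_\ell\|$
and divide $Z_\ell,A_\ell$ by $\pi_\ell$. Divide $W_m$ by $s/\pi_{m-1}$, and
the top by $s$. All these divisors are $O(s)$. The normalized weights are
bounded, and the normalized discrepancies tend to zero. Along a subsequence,
the normalized state converges to the forward pass of some $\theta^*$, whose
top is that of $v^*$. We may assume that $D$ converges to admissible slopes
$D^*$, and by~\eqref{eq:mult} that $\mu$ converges to multipliers $\mu^*$
supported on the tight margins.

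Fix a variation of the normalized weights, and propagate it to the stalks by
the chain rule with slopes $D$. Undoing the normalization gives a vector
$\zeta$ with $J_D\zeta=0$ and $|\zeta|=O(s)$. The top of $\zeta/s$ converges to
the corresponding variation $\zeta^\circ$ of the top at $\theta^*$, computed
with slopes $D^*$. Pairing~\eqref{eq:kkt} with $\zeta/s$ and using $W_m/s\to0$
gives
$\langle v^*,\zeta^\circ\rangle=\sum\mu^*_{ic}\langle\nabla q_{ic}(v^*),\zeta^\circ\rangle$.
The variation was arbitrary, so $\theta^*$ is a KKT point.
\end{proof}

\subsection{Margin of the free flow (Proposition~\ref{prop:free})}\label{ap:free}

\begin{proof}
Write $v$ for the top and $\Theta(t)=\int_0^t\Pi\,dt$.

\emph{An upper bound on growth.}
After separation, \eqref{eq:euler} and Lemma~\ref{lem:margin} give
\[
  \tfrac12\tfrac{d}{dt}|v|^2\le d\,(\tau\Pi+MK\Psi),\qquad
  \tau\le(|v|/r_\infty)^d,\qquad \int_0^t\Psi\,dt\le2\Theta+O(1).
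\]
Divide the first inequality by $|v|^d$ and integrate. Since $|v|\to\infty$, we
find that $\Theta\to\infty$ and
\begin{equation}\label{eq:upper}
  |v|\le\Bigl(\frac1{r_\infty}+o(1)\Bigr)\Theta\quad(d=1),\qquad
  \log|v|^2\le\Bigl(\frac4{r_\infty^2}+o(1)\Bigr)\Theta\quad(d=2).
\end{equation}

\emph{The logit sheaf.}
Here $\Psi=\cL$, and $g=\|G\|\ge\cL/C$ along the solution by~\eqref{eq:loss}.
So $\cL\to0$, and the length $\int|d\cL|/g$ is $O(1+|\log\cL|)$. The solution
therefore becomes separated. Also $\frac{d}{dt}\langle P,Y\rangle=\Pi$, so
$|v|\ge\Theta/r_0-O(1)$. Comparison with~\eqref{eq:upper} gives
$r_\infty\le r_0$.

\emph{The feature sheaf: separation.}
From here on, constants $C$ do not depend on $\nu$. As long as the length
traveled is at most $\sqrt\nu/(2B)$, we have $\sigma_{\min}(A)\ge\sqrt\nu/(2B)$
and $\|W\|\le C\sqrt\nu$. Then~\eqref{eq:free} gives $\|G\|\le Cg/\sqrt\nu$ and
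$\|F\|\le\|W\|\|G\|+g\le Cg$. Since $\cL\le C\|G\|$ by~\eqref{eq:loss},
\[
  \Psi\le C\bigl(g^2+g/\sqrt\nu\bigr),\qquad\text{so}\qquad
  \frac1g\le C\Bigl(\frac1{\sqrt\Psi}+\frac1{\sqrt\nu\,\Psi}\Bigr).
\]
Integrating $|d\Psi|/g$ shows that, for large $\nu$, there is a first time
$t_1$ with $\Psi\le e^{-\sqrt\nu}$, and that the length traveled by then is at
most $C$. At that time $N\le C\sqrt\nu$, so the state is separated if $\nu$ is
large.

On $[0,t_1]$ we have $\|W\|\le C$ and $\int\|G\|^2dt\le C/\nu$. After $t_1$,
the bound $|u'|\le r\le C\sqrt\nu$ and~\eqref{eq:kappa} give
$\|G\|\le\sqrt2\,\Psi\le C\sqrt\nu\,g$, while $\|W\|^2\le C\nu\tau$. Hence
\[
  \int_0^\infty(1+\|W\|^2)\|G\|^2\,dt
  \le\frac C\nu+C\nu^2\int_0^{e^{-\sqrt\nu}}\log\frac1\psi\,d\psi\le\frac C\nu .
\]
By~\eqref{eq:free}, $\frac{d}{dt}\|F\|^2\le\|W^TG\|^2-\|F\|^2$, and $F(0)=0$.
So $\int\|F\|^2dt\le C/\nu$ too, and
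\begin{equation}\label{eq:leak}
  \int_0^\infty\|F\|\,\|G\|\,dt\le C/\nu .
\end{equation}

\emph{The feature sheaf: witnesses persist.}
Take an initial witness for class $c$. Let $z_i,a_i$ be its entries of $Z,A$,
and let $w$ be its column of $W$. For $c'\ne c$ put $\xi_{c'}=-w^\circ_{c'}$,
so that $w_c-w_{c'}=\xi_{c'}+\sum_{c''\ne c}\xi_{c''}$. Below, $i\in c$ means
$y_i=c$.

For $i\notin c$, the entry $z_i$ is negative and never moves, so $a_i$ is an
entry of $F$. Define
\[
  \tilde\xi_{c'}(t)=\xi_{c'}(0)+\beta\int_0^t\sum_{i\in c}a_ip_{ic'}\,dt .
\]
The equation for $W$ and~\eqref{eq:leak} give
$|\xi_{c'}-\tilde\xi_{c'}|\le C/\nu\le\gamma\,\xi_{c'}(0)$, where
$\gamma=C/\sqrt\nu<1$.

Consider the maximal interval on which all $\xi_{c'}$, and all $z_i$ with
$i\in c$, are positive. There, for $i\in c$,
\[
  \dot z_i=a_i-z_i,\qquad \tfrac{d}{dt}(a_i-z_i)=w^TG_i-2(a_i-z_i),\qquad
  w^TG_i=\sum_{c'\ne c}p_{ic'}(w_c-w_{c'})\ge0 .
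\]
Thus $a_i\ge z_i\ge1$. Each $\tilde\xi_{c'}$ is therefore nondecreasing, and
$\xi_{c'}\ge(1-\gamma)\tilde\xi_{c'}$. So the interval is $[0,\infty)$. With
$\bar a_i=(a_i+z_i)/2$ and $S=\sum_{c'\ne c}\tilde\xi_{c'}$, we obtain
\[
  \dot{\bar a}_i\ge\frac{1-\gamma}2\sum_{c'\ne c}p_{ic'}(\tilde\xi_{c'}+S),\qquad
  \dot{\tilde\xi}_{c'}\ge\beta\sum_{i\in c}p_{ic'}\bar a_i .
\]

\emph{The feature sheaf: witnesses grow.}
Define
\[
  \Omega_c=\frac1{M_c}\sum_{i\in c}\log\bar a_i
   +\frac1{K(K-1)}\sum_{c'\ne c}\log\tilde\xi_{c'}+\frac{K-1}K\log S .
\]
The coefficients add up to $2$, so $\Omega_c\le\log|v|^2+O(1)$. By
Cauchy--Schwarz,
\[
  (\tilde\xi_{c'}+S)\Bigl(\frac1{K(K-1)\tilde\xi_{c'}}+\frac{K-1}{KS}\Bigr)
  \ge\frac K{K-1}.
\]
Combining this with the inequality of arithmetic and geometric means gives
\begin{align*}
  \dot\Omega_c
  &\ge\sum_{i\in c}\sum_{c'\ne c}p_{ic'}
   \left[\frac{(1-\gamma)(\tilde\xi_{c'}+S)}{2M_c\,\bar a_i}
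        +\frac{\beta K\,\bar a_i}{(K-1)(\tilde\xi_{c'}+S)}\right]\\
  &\ge\sqrt{\frac{2(1-\gamma)\beta K}{(K-1)M_c}}\ \sum_{i\in c}\sum_{c'\ne c}p_{ic'} .
\end{align*}
Multiply by $\sqrt{M_c}$, sum over the classes, and integrate. By the
definition of $r_0$,
\[
  \log|v|^2\ge\frac{4\sqrt{1-\gamma}}{r_0^2}\,\Theta-O(1).
\]
Comparison with~\eqref{eq:upper} gives $r_\infty^2\le r_0^2/\sqrt{1-\gamma}$.
This is less than $r_1^2$ for large $\nu$, because $r_1$ does not depend on
$\nu$.
\end{proof}

\end{document}
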